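# Optimal Growth of Adaptive Consensus Gains in Fully Distributed Prescribed-Time Gradient Play for Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast adaptive consensus gains must grow in prescribed-time Nash equilibrium (NE) seeking. The setting is consensus-based gradient play with a preassigned gradient gain, for unconstrained $N$-player games whose pseudo-gradient is $\mu$-strongly monotone and $l$-Lipschitz. The gain law may be arbitrary, provided that it observes each cost only near the estimates its player has visited. Let $s$ be the converted time, and suppose that the law guarantees an error $O(l^pe^{-\theta s})$ whenever $\mu/N>\theta$. We first show that, for every $\varepsilon>0$, its peak gain grows at least like $\exp\big(s(\theta-\min\{p,1\}\varepsilon)_+/p\big)$ on a two-player quadratic game with $\mu/N=\varepsilon$. We then construct a fully distributed law that meets the guarantee on every undirected connected graph and never exceeds this exponent. Finally, the exponentially weighted law of Qian is shown to be strictly suboptimal.

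## I. Introduction

Noncooperative games over networks are commonly solved by combining gradient play with a consensus protocol, through which each player estimates the actions of the others [1]. The standard convergence condition asks the consensus gain to exceed a threshold that depends on the game and the graph. Integral adaptive gains remove the need to know this threshold [2]–[4]. These gains stay bounded, and the convergence results are asymptotic.

Convergence by a prescribed time $T_p$ is obtained by multiplying the dynamics by a singular gain $k(t)$, with either adaptive [5] or sufficiently large preassigned [6] consensus coefficients. Qian [7] also weights the adaptation by $e^s$, where $s=\int_0^tk$. Exponential weights of this kind appeared earlier in adaptive control [8], [9]. For unconstrained games with $\mu/N>1/2$, the Lyapunov function of [7] gives the explicit error bound $O(l^2e^{-s/2})$. The size of the resulting gains is not examined there, although these gains determine the stiffness of the algorithm and multiply every communication error.

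Some singularity is known to be necessary for prescribed-time convergence [10]. Abdel Aal et al. [11] show that a closed loop with gain envelope $L(t)$ contracts by at best $\exp(-\int L)$. That bound is compatible with bounded adaptive gains, since $k(t)$ already supplies the required integral. It does not measure the cost of being ignorant of the game.

This paper computes that cost for gradient play in which only the consensus gains adapt. Suppose that an error $O(l^pe^{-\theta s})$ is required whenever $\mu/N>\theta$, and that costs are observed only near the visited estimates. For unconstrained games with $\mu/N\ge\varepsilon$, we prove that the smallest worst-case growth exponent of the gains, with respect to $s$, is

$$\Gamma(p,\theta,\varepsilon)=\frac{(\theta-\min\{p,1\}\,\varepsilon)_+}{p}.\tag{1}$$

In particular, the error bound obtained from [7] forces the exponent $(1-2\varepsilon)/4$ for $\varepsilon<1/2$. With the time conversion of [7], this means growth like $\exp(c/(T_p-t))$. The law of [7] itself has exponent at least $(1-2\varepsilon)/3$, and we improve its gain growth and its dependence on $l$ simultaneously.

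The lower bound uses a smoothed maximum that is invisible to a local oracle, a device from optimization complexity [12], [13]. The new point is that the lag of the consensus estimates hides this term from all players at once, in fixed dimension, until the gains become large. The matching law uses a player's observed displacement in place of its unknown error, an idea related to the step-size rule of [14].

Section II formulates the problem. Section III proves the lower bound, constructs the matching law and analyzes the law of [7]. Section IV evaluates the bounds on an example, and Section V concludes.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $a_+=\max\{a,0\}$. $\mathbf 1$ is the all-ones vector of $\mathbb R^N$, $\mathbf I_n$ is the identity matrix, $P=\mathbf I_N-\mathbf 1\mathbf 1^\top/N$, and $\otimes$ is the Kronecker product. The positive constants $c$ and $C$ may change from line to line and never depend on time.

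## II. Preliminaries and Problem Description

### A. Graph Theory

The $N\ge2$ players communicate over an undirected connected graph $\mathcal G$ with unit weights. Its Laplacian is $\mathcal L$, with smallest positive eigenvalue $\lambda_2$, and $\mathcal N_i$ is the neighbor set of node $i$. For the complete graph, $\mathcal L=NP$.

### B. Prescribed-Time Stability

Fix a continuous $k:[0,T_p)\to(0,\infty)$ such that the *converted time* $s(t)=\int_0^tk$ tends to infinity as $t\to T_p^-$. The choice in [7] is

$$k(t)=\sec^2\frac{\pi t}{2T_p},\qquad s(t)=\frac{2T_p}{\pi}\tan\frac{\pi t}{2T_p}=\frac{4T_p^2}{\pi^2(T_p-t)}+o(1).\tag{2}$$

As in [7], prescribed-time stability means convergence from every initial state as $t\to T_p^-$, that is, as $s\to\infty$. All signals below are functions of $s$, and a prime denotes $d/ds$. The equations in the original time are recovered by multiplying every derivative by $k(t)$. Hence the results hold for every such $k$.

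### C. Problem Description

Player $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize a continuously differentiable cost $J_i(x_i,x_{-i})$. Put $n=\sum_in_i$. For $l\ge\mu>0$, let $\mathcal C(\mu,l)$ be the class of games whose pseudo-gradient $F=\mathrm{col}(\nabla_iJ_i)$ is $\mu$-strongly monotone and $l$-Lipschitz. Every game below belongs to such a class, and so has a unique NE $x^*$, the zero of $F$.

Player $i$ keeps an estimate $x^i\in\mathbb R^n$ of the action profile, with $x^i_i=x_i$. Let $\mathcal R_i$ select the $i$th block of a vector in $\mathbb R^n$. Without constraints, the dynamics of [3], [7] read

$$(x^i)'=-\mathcal R_i^\top\nabla_iJ_i(x^i)-\sum_{j\in\mathcal N_i}(\omega_i\rho^i-\omega_j\rho^j),\qquad \rho^i=\sum_{j\in\mathcal N_i}(x^i-x^j).\tag{3}$$

The gains in [7] follow

$$\omega_i'=\gamma_iq_0e^s\|\rho^i\|^2,\tag{4}$$

where we take $\gamma_i,q_0,\omega_i(0)>0$.

Write $X=\mathrm{col}(x^i)$, $\rho=\mathrm{col}(\rho^i)$, $g=\mathrm{col}(\nabla_iJ_i(x^i))$ and $\mathcal R=\mathrm{diag}(\mathcal R_i)$, and set

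$$\bar x=\frac1N\sum_ix^i,\quad \tilde x=\bar x-x^*,\quad X^\perp=X-\mathbf 1\otimes\bar x,\quad E=X-\mathbf 1\otimes x^*.$$

Then

$$\|E\|^2=N\|\tilde x\|^2+\|X^\perp\|^2,\quad \|\rho\|\ge\lambda_2\|X^\perp\|,\quad \|g-F(\bar x)\|\le l\|X^\perp\|,\quad \|g\|\le l\|E\|.\tag{5}$$

**Definition 2.1.** A *gain law* on $\mathcal G$ assigns locally bounded measurable gains $\omega_i:[0,\infty)\to[0,\infty)$ to each game and initial state. It is *causal* if the following holds for every $s$. Let $X$ be the trajectory for the costs $J_i$, and let a second game have costs $\hat J_i$ with $\hat J_i=J_i$ on a neighborhood of $x^i([0,s])$ for every $i$. Then, from the same initial state, both games receive the same gains on $[0,s]$.

A causal law may be centralized, discontinuous and nonmonotone. It may use the entire history of all estimates, together with the values and derivatives of each cost at its player's estimates.

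**Definition 2.2.** Let $p,\theta>0$. A gain law has *performance $(p,\theta)$* on $\mathcal G$ if, for every $\mu>N\theta$ and $R>0$, there is $C$ such that

$$\|E(s)\|\le C\,l^p\,e^{-\theta s},\qquad s\ge0,\tag{6}$$

for all $l\ge\mu$, all games in $\mathcal C(\mu,l)$ and all initial states with $\|E(0)\|\le R$.

The problem is to achieve a given performance with the slowest possible growth of the *peak gain*

$$W(s)=1+\sup_{[0,s]}\max_i\omega_i.$$

## III. Main Results

### A. Lower Bound for Causal Gain Laws

For $m>0$ and $b\ge0$, define the *test game* $\Lambda_0$ with scalar actions by

$$J_i(x)=U(x):=\frac m2\|x\|^2+\frac b2\|Px\|^2.$$

It belongs to $\mathcal C(m,m+b)$, and its NE is $0$. Put $\varepsilon=m/N$ and $b_0=(m+b)(N-1)/N$. Consider states of the form

$$x^i_i=\chi-\frac{N-1}{N}d,\qquad x^i_j=\chi+\frac dN\quad(j\ne i),\tag{7}$$

for which $\bar x=\chi\mathbf 1$. Let $X_0$ be the state with $\chi=1$ and $d=m/b_0$. The *test run* is the solution of (3) for $\Lambda_0$ starting from $X_0$.

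**Assumption 3.1.** The graph is complete, and either $N=2$ or the gains of all players are equal during the test run.

For two players, this places no restriction on the law. Two lemmas prepare the lower bound. The first shows that each player's estimates of the others lag behind its own action.

**Lemma 3.1.** Under Assumption 3.1, the test run has the form (7), all its entries lie in $[0,2]$, and

$$e^{-\varepsilon s}\le\chi(s)\le1,\qquad 0\le x^i_i(s)\le\chi(s),\qquad d(s)\ge\frac{m\chi(s)}{b_0+N^2W(s)}.\tag{8}$$

*Proof.* Let $w=\sum_i\omega_i$. In both cases of the assumption, $\mathcal L\,\mathrm{diag}(\omega_i)\,\mathcal L=NwP$. At a state (7), each player's partial gradient is $m\chi-b_0d$. Hence (7) solves (3) when

$$\chi'=-\frac{m\chi-b_0d}{N},\qquad d'=m\chi-b_0d-Nwd,$$

and by uniqueness this is the test run. While $\chi>0$, the ratio $r=d/\chi$ satisfies

$$r'=(m-b_0r)(1+r/N)-Nwr,\qquad r(0)=m/b_0.$$

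Fix $s$ and put $r_0=m/(b_0+N^2W(s))$. On $[0,s]$ we have $Nw\le N^2W(s)$. Thus $r'\le0$ when $r\ge m/b_0$, and $r'\ge0$ when $0\le r\le r_0$. Therefore $r$ remains in $[r_0,m/b_0]$.

It follows that $\chi'/\chi\in[-\varepsilon,0]$, so $\chi$ never vanishes. All the claims now follow from (7) and $m/b_0\le N/(N-1)$. ∎

The second lemma constructs a term which this lag conceals. For $\mu>0$, take

$$b=(2N+1)\mu,\qquad M=4N\mu,\qquad K\ge M,\tag{9}$$

and define

$$\Phi(v)=\min_{\zeta\in\mathbb R^N}\Big\{\frac M2\|\zeta\|_\infty^2+\frac K2\|v-\zeta\|^2\Big\}.$$

Let $v^{[i]}$ denote $v$ with its $i$th entry replaced by zero.

**Lemma 3.2.** The function $\Phi$ has a $K$-Lipschitz gradient, and the following hold.

(a) The map $v\mapsto bPv+\nabla\Phi(v)$ is $\mu$-strongly monotone.

(b) If $K\sum_j(|v_j|-|v_i|)_+>M|v_i|$, then $\Phi(v)=\Phi(v^{[i]})$.

(c) For $a\ge0$, $\nabla\Phi(a\mathbf 1)=\kappa a\mathbf 1$, where $\kappa=\frac{KM}{M+NK}\ge\frac M{N+1}$.

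*Proof.* As the Moreau envelope of a convex function, $\Phi$ has the $K$-Lipschitz gradient $K(v-\zeta(v))$, where $\zeta(v)$ is the minimizer [15, Ch. 12]. The closest point to $v$ with $\|\zeta\|_\infty\le\tau$ is obtained by clipping each entry. Therefore

$$\Phi(v)=\min_{\tau\ge0}\Big\{\frac M2\tau^2+\frac K2\sum_j(|v_j|-\tau)_+^2\Big\}.$$

The optimal $\tau$ is the unique root of

$$M\tau=K\sum_j(|v_j|-\tau)_+,\tag{10}$$

and $\partial_j\Phi(v)=K\,\mathrm{sgn}(v_j)(|v_j|-\tau)_+$. Substituting $v=a\mathbf 1$ gives (c).

Under the hypothesis of (b), the root of (10) exceeds $|v_i|$. Replacing $v_i$ by zero then changes neither the root nor the minimum, which proves (b).

For (a), take a nonempty index set $\mathcal S$ and signs $\varsigma_j$ for $j\in\mathcal S$, and put

$$\tau_{\mathcal S}(v)=\frac{K\sum_{j\in\mathcal S}\varsigma_jv_j}{M+K|\mathcal S|}.$$

The conditions $\varsigma_jv_j\ge\tau_{\mathcal S}(v)\ge0$ for $j\in\mathcal S$ and $|v_j|\le\tau_{\mathcal S}(v)$ for $j\notin\mathcal S$ define a polyhedral cone. By (10), these finitely many cones cover $\mathbb R^N$. On each of them $\tau=\tau_{\mathcal S}(v)$, so $\nabla\Phi(v)=Dv$ for a constant matrix $D$. For every $h\in\mathbb R^N$ and any $j_0\in\mathcal S$,

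$$h^\top Dh=M\tau_{\mathcal S}(h)^2+K\sum_{j\in\mathcal S}\big(\varsigma_jh_j-\tau_{\mathcal S}(h)\big)^2\ge\frac M2h_{j_0}^2.$$

The mean of the entries of $h$ equals $h_{j_0}-(Ph)_{j_0}$, so

$$\|h\|^2\le2Nh_{j_0}^2+(2N+1)\|Ph\|^2.$$

By (9), $h^\top(bP+D)h\ge\mu\|h\|^2$. Any segment splits into finitely many pieces, each lying in one cone, and summing over the pieces gives (a). ∎

**Theorem 3.1.** Let $m,\mu>0$, $b=(2N+1)\mu$ and $\varepsilon=m/N$. Consider a causal gain law satisfying Assumption 3.1, and let $W$ be its peak gain on the test run.

(i) If $W$ is bounded, then for some $l$ there is a game in $\mathcal C(\mu,l)$ whose trajectory from $X_0$ satisfies $\|E(s)\|\ge Ne^{-\varepsilon s}$ for all $s$.

(ii) If the law has performance $(p,\theta)$ and $\mu>N\theta$, then

$$W(s)\ge c\,e^{\Gamma(p,\theta,\varepsilon)s}\qquad\text{for all }s\ge0.$$

*Proof.* Firstly, we construct a second game. For $\Delta\in[0,1]$ and $K\ge M$, put

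$$\hat J_i(x)=U(x)+\Phi(v)-\Phi(v^{[i]}),\qquad v=x+\Delta\mathbf 1.$$

The last term does not depend on $x_i$, and $Px=Pv$. The pseudo-gradient is therefore $mx+bPv+\nabla\Phi(v)$. By Lemma 3.2, this game lies in $\mathcal C(\mu,l)$ with $l=m+b+K$, and its NE is $-\xi\mathbf 1$, where

$$\frac{M\Delta}{M+(N+1)m}\le\xi=\frac{\kappa\Delta}{m+\kappa}\le1.\tag{11}$$

Its initial error at $X_0$ is at most $3N$.

Secondly, fix $s$ and take

$$K\ge\frac{2M}{m}(1+\Delta e^{\varepsilon s})\big(b_0+N^2W(s)\big).\tag{12}$$

The right side is at least $M$, because $b_0\ge m/2$. Consider the test run at any time in $[0,s]$, and let $v=x^i+\Delta\mathbf 1$. By Lemma 3.1,

$$0\le v_i\le\chi+\Delta\le\chi(1+\Delta e^{\varepsilon s}),\qquad v_j=v_i+d\quad(j\ne i).$$

Hence, by (8) and (12),

$$K\sum_j(|v_j|-|v_i|)_+\ge Kd\ge2M\chi(1+\Delta e^{\varepsilon s})>M|v_i|.$$

This strict inequality persists nearby. Lemma 3.2(b) thus gives $\hat J_i=J_i$ on a neighborhood of $x^i([0,s])$. By causality and uniqueness, both games have the same gains and the same trajectory on $[0,s]$. The error in the second game consequently satisfies

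$$\|E(s)\|\ge N\big(\chi(s)+\xi\big).\tag{13}$$

For (i), take $\Delta=0$. Since $W$ is bounded, a single $K$ satisfies (12) for all $s$, and (13) proves the claim.

For (ii), take $\Delta\in[e^{-\varepsilon s},1]$ and equality in (12), so that $l\le C\Delta e^{\varepsilon s}W(s)$. Combining (11), (13) and (6) with $R=3N$ yields

$$\Delta\le C\big(\Delta e^{\varepsilon s}W(s)\big)^pe^{-\theta s},$$

where $C$ is independent of $s$ and $\Delta$. Thus

$$W(s)\ge c\,\Delta^{1/p-1}e^{(\theta/p-\varepsilon)s}.$$

Choose $\Delta=1$ if $p\le1$, and $\Delta=e^{-\varepsilon s}$ if $p>1$. Together with $W\ge1$, this proves (ii). ∎

**Remark 3.1.** In (i), $m$ may be arbitrarily small while $\mu$ is fixed. Thus a causal law whose gains are bounded on every game has no exponential rate depending only on $\mu$ and the graph. This applies to the unweighted integral law with nonnegative initial gains, whose gains converge [3, Theorem 1].

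**Remark 3.2.** The test run and all the equilibria above lie strictly inside the constraints $x_i^2\le9$. The proof therefore also applies when these constraints are enforced by projection, or by an adaptive penalty that vanishes on the feasible set.

### B. A Fully Distributed Law Attaining the Bound

Given $p,\theta>0$, set

$$\alpha=\min\{1,1/p\},\qquad\beta=(1/p-1)_+,\qquad\vartheta=(1+\beta)\theta,\qquad q=e^{2\vartheta s}.$$

Then $\Gamma(p,\theta,\varepsilon)=\alpha(\vartheta-\varepsilon)_+$. Player $i$ runs (3) with

$$\left\{\begin{aligned}
\omega_i&=\nu_i^2\,z_i^{\alpha/2},\\
(y^i)'&=2\vartheta(x^i-y^i),&y^i(0)&=x^i(0),\\
z_i'&=q\|x^i-y^i\|^2,&z_i(0)&=1,\\
\nu_i'&=q\,\nu_i^2\,z_i^{\alpha-1}B_i^\beta\|\rho^i\|^2,\quad&\nu_i(0)&=1,
\end{aligned}\right.\tag{14}$$

where $B_i=1+\|x^i-x^i(0)\|^2+\|\rho^i\|^2$.

This law is causal, and player $i$ needs only $x^i$, $\rho^i$ and the time to compute its gain. It uses none of $N$, $\mu$, $l$ and $\lambda_2$. The variable $z_i$ records the player's weighted displacement and supplies the exponential part of the gain. The factor $\nu_i$ will be shown to grow at most linearly in $s$.

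Two lemmas are needed. The first is the known restricted monotonicity estimate [1], [3, Lemma 4], with an explicit constant.

**Lemma 3.3.** For a game in $\mathcal C(\mu,l)$ and $0<a<\mu/N$, every solution of (3) satisfies

$$\tfrac12(\|E\|^2)'\le-a\|E\|^2+\sum_i(\bar\omega-\omega_i)\|\rho^i\|^2,\qquad\bar\omega=\frac{3l^2}{(\mu-aN)\lambda_2^2}.$$

*Proof.* From (3),

$$\tfrac12(\|E\|^2)'=-(\tilde x+\mathcal RX^\perp)^\top g-\sum_i\omega_i\|\rho^i\|^2.\tag{15}$$

By (5) and Young's inequality,

$$\begin{aligned}(\tilde x+\mathcal RX^\perp)^\top g&\ge\mu\|\tilde x\|^2-2l\|\tilde x\|\|X^\perp\|-l\|X^\perp\|^2\\&\ge a\|E\|^2-\Big(a+l+\frac{l^2}{\mu-aN}\Big)\|X^\perp\|^2.\end{aligned}$$

It remains to use $a\le l\le l^2/(\mu-aN)$ and $\|\rho\|\ge\lambda_2\|X^\perp\|$. ∎

For a signal $v$, write $|v|_s^2=\int_0^sq\|v\|^2$.

**Lemma 3.4.** If $\eta'=2\vartheta(v-\eta)$ and $\eta(0)=v(0)$, then

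$$\frac{q(s)\|\eta(s)\|^2}{2\vartheta}+|v-\eta|_s^2=\frac{\|v(0)\|^2}{2\vartheta}+|v|_s^2.$$

*Proof.* Integrate the identity $(q\|\eta\|^2)'=2\vartheta q(\|v\|^2-\|v-\eta\|^2)$. ∎

**Theorem 3.2.** Let $p,\theta>0$. On every undirected connected graph, the law (14) is defined for all $s\ge0$ and has performance $(p,\theta)$. Moreover, for every $l\ge\mu>0$, every game in $\mathcal C(\mu,l)$ and every initial state, $E\to0$ as $t\to T_p^-$ and

$$\limsup_{s\to\infty}\frac{\ln W(s)}{s}\le\Gamma(p,\theta,\mu/N).\tag{16}$$

The gains are bounded if $\min\{p,1\}\mu/N>\theta$.

*Proof.* **Step 1: existence and basic estimates.** The closed loop is locally Lipschitz, and $z_i$ and $\nu_i$ are nondecreasing and at least $1$. Since $\tilde x+\mathcal RX^\perp=\mathcal RE$, (15) gives

$$\tfrac12(\|E\|^2)'\le l\|E\|^2-\sum_i\omega_i\|\rho^i\|^2.$$

On any bounded interval of existence, $E$ and $\int\omega_i\|\rho^i\|^2$ are therefore bounded. So are $y^i$, $z_i$ and $B_i$. Then $\nu_i'\le C\omega_i\|\rho^i\|^2$ on that interval, and $\nu_i$ is bounded too. Hence the solution is global.

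Integrating $\nu_i'/\nu_i^2$ gives

$$\int_0^sq\,z_i^{\alpha-1}B_i^\beta\|\rho^i\|^2=1-\frac1{\nu_i(s)}\le1.\tag{17}$$

Define

$$H(s)=1+\frac{\|E(0)\|^2}{2\vartheta}+|E|_s^2.$$

Lemma 3.4 with $v=x^i-x^*$ shows that $z_i\le H$. Since $\alpha\le1$ and $B_i\ge1$, (17) and (5) imply

$$|\rho^i|_s^2\le z_i(s)^{1-\alpha}\le H(s)^{1-\alpha},\qquad|X^\perp|_s^2\le N\lambda_2^{-2}H(s)^{1-\alpha}.\tag{18}$$

**Step 2: performance.** Let $\mu>N\theta$ and $\|E(0)\|\le R$. The constants in this step depend only on $p,\theta,\mu,R$ and the graph.

Suppose that $p\ge1$, so $\vartheta=\theta$ and $\alpha=1/p$. Apply Lemma 3.3 with $a=(\theta+\mu/N)/2$, multiply by $q$ and integrate. By (18),

$$q\|E\|^2+2(a-\theta)|E|_s^2\le R^2+2N\bar\omega H^{1-\alpha}\le Cl^2H^{1-\alpha}.$$

It follows that $H\le Cl^2H^{1-\alpha}$, so $H\le Cl^{2p}$. Substituting back gives $q\|E\|^2\le Cl^{2p}$, which is (6).

Suppose that $p<1$, so $\alpha=1$ and $1+\beta=1/p$. Put $Y=(e^{2\theta s}\|E\|^2)^{1/p}$. Lemma 3.3 with $a=\theta$ gives

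$$Y'\le\frac2p\,\bar\omega\,q\,\|E\|^{2\beta}\|\rho\|^2.$$

At a given time, choose $i$ with the largest $\|\rho^i\|$. Then $\|\rho\|^2\le N\|\rho^i\|^2$, and

$$\|E\|\le\sqrt N\|x^i-x^*\|+(1+\sqrt N)\|X^\perp\|\le C\big(R+\|x^i-x^i(0)\|+\|\rho^i\|\big).$$

Thus $\|E\|^2\le CB_i$, and so $Y'\le C\bar\omega\sum_jqB_j^\beta\|\rho^j\|^2$. By (17), $Y\le Cl^2$, which is again (6).

**Step 3: convergence in every game.** From now on, $\mu>0$ is arbitrary, and constants may depend on the game and the initial state. Fix $0<a<\mu/N$ and the corresponding $\bar\omega$.

Whenever $\omega_i(s)<\bar\omega$, we have $z_i(s)\le\bar\omega^{2/\alpha}$. By (18), $|\rho^i|_s$ is uniformly bounded over all such $s$. Hence

$$\sum_i\int_0^\infty q\,(\bar\omega-\omega_i)_+\|\rho^i\|^2<\infty.$$

If $a\le\vartheta$, Lemma 3.3 now shows that $e^{2as}\|E\|^2$ is bounded. In particular, $E\to0$, and every $B_i$ is bounded. If $a>\vartheta$, the same lemma shows that $|E|_s$ is bounded. Letting $a$ range over $(0,\mu/N)$, we obtain

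$$\limsup_{s\to\infty}\frac{\ln H(s)}s\le2(\vartheta-\mu/N)_+,\tag{19}$$

and $H$ is bounded when $\mu/N>\vartheta$.

**Step 4: each displacement record is comparable to the error.** We claim that

$$H\le Cz_i\qquad\text{for every }i.\tag{20}$$

Let $\tilde y=\frac1N\sum_jy^j-x^*$ and $h=\tilde x-\tilde y$. Then $\tilde x'=-g/N$, $\tilde y'=2\vartheta h$ and $h(0)=0$. Direct differentiation gives

$$\tfrac12\big[q(\|\tilde x\|^2-\|\tilde y\|^2)\big]'=\vartheta q\|h\|^2-\frac qN\tilde x^\top g.$$

Since $\|\tilde y\|^2-\|\tilde x\|^2\le2\|\tilde y\|\|h\|$, integration yields

$$\frac1N\int_0^sq\,\tilde x^\top g\le\vartheta|h|_s^2+q\|\tilde y\|\|h\|.\tag{21}$$

Lemma 3.4 with $v=\tilde x$ gives $q\|\tilde y\|^2\le2\vartheta H$. Also,

$$(q\|h\|^2)'=-2\vartheta q\|h\|^2-\frac2Nq\,h^\top g,$$

so $q\|h\|^2\le l|h|_sH^{1/2}$ by (5) and the Cauchy–Schwarz inequality. Finally, $\tilde x^\top g\ge\mu\|\tilde x\|^2-l\|\tilde x\|\|X^\perp\|$. Inserting these three estimates into (21) and using (18), we find

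$$|\tilde x|_s^2\le C\big(H^{1-\alpha/2}+|h|_s^2+H^{3/4}|h|_s^{1/2}\big).\tag{22}$$

Next, Lemma 3.4 with $v=x^i-\bar x$ gives $|x^i-y^i-h|_s^2\le C+|X^\perp|_s^2$. Hence

$$|h|_s^2\le2z_i+CH^{1-\alpha}.$$

Substitute this into (22). Using $H=H(0)+N|\tilde x|_s^2+|X^\perp|_s^2$ and $1\le z_i\le H$, we obtain

$$H\le C\big(H^{1-\alpha/4}+H^{3/4}z_i^{1/4}\big).$$

One of the two terms in parentheses is at least $H/(2C)$. In the first case, $H$ is bounded by a constant. In the second, $H\le(2C)^4z_i$. As $z_i\ge1$, (20) follows in both cases.

**Step 5: growth of the gains.** Put $A_i(s)=\int_0^sq\,\omega_i\|\rho^i\|^2$. From (3),

$$\tfrac12(q\|X^\perp\|^2)'=\vartheta q\|X^\perp\|^2-q(\mathcal RX^\perp)^\top g-\sum_jA_j'.$$

Integrating, and then using (18) and (20), gives

$$1+A_i\le C+\vartheta|X^\perp|_s^2+l|X^\perp|_s|E|_s\le CH^{1-\alpha/2}\le Cz_i^{1-\alpha/2}.$$

Since $B_i$ is bounded, (14) yields

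$$\nu_i'=B_i^\beta z_i^{\alpha/2-1}A_i'\le\frac{CA_i'}{1+A_i}.$$

Consequently $\nu_i\le C(1+\ln H)$, and

$$\omega_i\le CH^{\alpha/2}(1+\ln H)^2.$$

Together with Step 3, this proves (16) and the boundedness claim. ∎

**Corollary 3.1.** Let $p,\theta,\varepsilon>0$. For a causal law with performance $(p,\theta)$ on every undirected connected graph, take the supremum of $\limsup_{s\to\infty}s^{-1}\ln W(s)$ over these graphs, all games with $\mu/N\ge\varepsilon$ and all initial states. The minimum of this quantity over such laws is $\Gamma(p,\theta,\varepsilon)$, and (14) attains it.

*Proof.* Theorem 3.1(ii) with $N=2$ and $m=2\varepsilon$ gives the lower bound. Theorem 3.2 gives the upper bound, since $\Gamma$ is nonincreasing in $\varepsilon$. ∎

### C. The Exponentially Weighted Integral Law

We now locate (4) relative to the optimum. Part (i) below is the Lyapunov argument of [7] with the constants made explicit.

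**Theorem 3.3.** The law (4) has the following properties.

(i) It has performance $(2,1/2)$ on every undirected connected graph.

(ii) For $N=2$, it does not have performance $(p,1/2)$ for any $p<2$.

(iii) Let the graph be complete, with common values of $\gamma_i$ and of $\omega_i(0)$ if $N>2$. For any $b\ge0$ and $\varepsilon=m/N<1/2$, the test run satisfies $W(s)\ge c\,e^{(1-2\varepsilon)s/3}$.

*Proof.* By (15), $E$ is bounded on bounded intervals, so all solutions are global.

For (i), Lemma 3.3 with $a=1/2$ gives

$$(q_0e^s\|E\|^2)'\le2\sum_i(\bar\omega-\omega_i)\omega_i'/\gamma_i.$$

The integral of the right side is at most $\sum_i\bar\omega^2/\gamma_i\le Cl^4$, which proves (i).

For (ii), take $J_1=x_1^2+bx_1x_2$ and $J_2=x_2^2-bx_1x_2$ with $b\ge1$. This game lies in $\mathcal C(2,\sqrt{4+b^2})$. Constants below are independent of $b$. Put

$$u=\begin{pmatrix}x^1_1\\x^2_2\end{pmatrix},\quad v=\begin{pmatrix}x^2_1\\x^1_2\end{pmatrix},\quad S=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad w=\omega_1+\omega_2,\quad\gamma=q_0(\gamma_1+\gamma_2).$$

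Then $\|E\|^2=\|u\|^2+\|v\|^2$, and

$$u'=-2u-bSv-w(u-v),\qquad v'=w(u-v),\qquad w'=\gamma e^s\|u-v\|^2.$$

Start from $u=v=(1,0)^\top$. The quantities $\Pi=u^\top v$ and $Q=-bu^\top Sv$ satisfy

$$\Pi'=-2\Pi+w\|u-v\|^2,\qquad Q'=-2(1+w)Q+b^2\|v\|^2.$$

Since $Q(0)=0$, we have $Q\ge0$. Define

$$V=\tfrac12\|u+v\|^2+\lambda\Pi+\delta Q,\qquad\lambda=\frac6{w(0)},\qquad\delta=\frac{6+(1+\lambda)^2}{b^2}.$$

Then $V(0)\ge2$, $V\le C\|E\|^2$, and

$$V'=\big(1-2\delta(1+w)\big)Q+\delta b^2\|v\|^2+\lambda w\|u-v\|^2-2\|u\|^2-2(1+\lambda)\Pi.$$

Moreover,

$$2\|u\|^2+2(1+\lambda)\Pi\le3\|u\|^2+(1+\lambda)^2\|v\|^2\le6\|u-v\|^2+\delta b^2\|v\|^2.$$

As $\lambda w\ge6$, it follows that $V'\ge0$ while $2\delta(1+w)\le1$.

Suppose that (6) holds with $\theta=1/2$ and $p<2$. Then $|e^s\Pi|\le Cb^{2p}$. The identity

$$(w^2)'=2\gamma\big[(e^s\Pi)'+e^s\Pi\big]$$

gives $w^2\le Cb^{2p}(1+s)$. For large $b$, we thus have $2\delta(1+w)\le1$ on $[0,5\ln b]$. Therefore

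$$2\le V(5\ln b)\le Cb^{2p-5},$$

which fails as $b\to\infty$. This proves (ii).

For (iii), at a state (7) we have $\|\rho^i\|^2=N(N-1)d^2$ for all $i$. By uniqueness, identical parameters produce equal gains, so Assumption 3.1 holds. The gains are nondecreasing, and (4) and (8) give

$$(b_0+N^2W)^2\,W'\ge c\,e^{(1-2\varepsilon)s}$$

almost everywhere. Integration, together with $W\ge1$, proves (iii). ∎

For $\theta=1/2$ and any $p\in(3/2,2)$, the law (14) therefore improves on the worst case of (4) in both respects. The factor $l^2$ becomes $l^p$. For $\varepsilon<1/2$, the gain exponent becomes $(1-2\varepsilon)/(2p)$, which is smaller than $(1-2\varepsilon)/3$.

## IV. Numerical Example

Consider five players on the complete graph, all using the same parameters, and take (2) with $T_p=10$. Let $\theta=1/2$, $m=1$ and $b=33$, which corresponds to $\mu=3$ in (9). Then $\varepsilon=1/5$ and $s\approx40.53/(10-t)$ near the deadline. The table gives the growth of the peak gain on the test run. The values are evaluated from Theorems 3.1–3.3, not simulated.

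| Gain law | Factor in (6) | Exponent of $W$ in $s$ | $(10-t)\ln W$ as $t\to10^-$ |
|---|---|---|---|
| (4) | $l^2$ | at least $0.200$ | at least $8.1$ |
| (14), $p=2$ | $l^2$ | $0.150$ | $6.1$ |
| (14), $p=7/4$ | $l^{7/4}$ | $0.171$ | $6.9$ |
| (14), $p=1$ | $l$ | $0.300$ | $12.2$ |
| (14), $p=1/2$ | $l^{1/2}$ | $0.800$ | $32.4$ |

By comparison, $k(t)$ grows only like $(10-t)^{-2}$.

The bounds also apply when the algorithm is stopped at finite accuracy. Take $m=1$, any $N\ge3$ and $b>N(2N+1)/2$. By (8), reducing the error of the test run to $N\delta$ requires $s\ge N\ln(1/\delta)$. At that time, every causal law with performance $(2,1/2)$ and equal gains has $W\ge c\,\delta^{-(N-2)/4}$, whereas (4) has $W\ge c\,\delta^{-(N-2)/3}$. Here $c$ does not depend on $\delta$.

## V. Conclusion

For the gradient play (3) on unconstrained strongly monotone Lipschitz games, formula (1) is the exact worst-case trade-off between the guaranteed rate, the dependence on the Lipschitz constant and the growth exponent of causal consensus gains. Exponential divergence of the gains is unavoidable for the error bound obtained from [7], but its exponent can be reduced, and uncoordinated gains attain the optimum.

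The lower bound is proved for two players, and for complete graphs with equal gains. It does not cover algorithms that also adapt the gradient gain or inspect the costs away from the trajectory. A matching upper bound under active constraints, and the optimal exponent on each individual graph, are not settled here.
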